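\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\pen}{{\rm pen}}
\newcommand{\PR}{{\rm PR}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\title{Consistent Bayesian joint variable and graph selection below the thresholds for separate selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We study high-dimensional probit regression in which the active predictors and the network among all $p$ predictors are selected together, using spike and slab priors coupled by a Markov random field. The consistency theorem of Cao and Lee for this model requires the coupling to vanish. We prove joint selection consistency for couplings as large as $\log p$, under conditions on the coupling and the signals that have converses of the same form. When the $s$ active predictors form a connected part of a forest, squared coefficients of order $(\log R+s^{-1}\log p)/n$ suffice in place of $\log p/n$, where $R$ bounds the model size and the degrees. For Gaussian predictors, further edges among the active ones are recovered at squared strength $\log R/n$, whereas any method that ignores the response needs $\log p/n$. These rates are minimax optimal. The theorem also allows $s^2+s\log p=o(n)$, unbounded predictors and graphs with more edges than observations.
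\end{abstract}

\section{Introduction}

Selecting the relevant predictors from a pool much larger than the sample is a basic task in genomic and imaging studies. Spike and slab priors are a standard tool for it, and their selection consistency in linear models is well understood \citep{NH14}. For generalized linear models with $s$ active predictors, \citet{LCM25} obtained consistency when $s^3\log p=o(n)$. \citet{LL26} weakened this to $s^2\log p=o(n)$ together with a secondary growth condition, although their probit result excludes Gaussian predictors. Both papers require squared coefficients of order at least $\log p/n$, which cannot be avoided without further structure \citep{W09}.

A second task is to recover the network among the predictors, that is, the support of their precision matrix. \citet{JKM20} combined spike and slab priors with the CONCORD generalized likelihood of \citet{KOR15}, and proved selection consistency for graphs with $o(\sqrt{n/\log p})$ edges. \citet{RSPK26} developed samplers for a related posterior based on the D-trace loss of \citet{ZZ14}.

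Active predictors tend to lie along pathways, so each task should be able to help the other. Gains from a structure that is known in advance have been quantified for graphs \citep{HZM11,BHT17}, for groups \citep{LLZY25} and for blocks given by external data \citep{RRZ25}. In the Bayesian literature, \citet{LZ10} encoded a known graph in a Markov random field (MRF) prior and discussed the phase transition of that prior. \citet{PSV16} used an MRF prior while learning the graph.

The available theory for joint selection does not show such a gain. Let $b$ be the coupling parameter of the MRF prior and $R_2$ the largest model size allowed. For linear regression with a directed graph, \citet{CL21} assumed $bR_2^2=o(\log p)$. They lifted this restriction when every edge joins two active variables, but kept the same signal conditions. For probit regression with an undirected graph, which is the work closest to ours, \citet[Theorem 4.4]{CL22} proved joint selection consistency with $bR_2^2=o(1)$. Their posterior is then within $o(1)$ in total variation of the one with $b=0$, which selects variables and edges separately. They also assumed bounded predictors, $s=O(1)$ and $o(\sqrt{n/\log p})$ edges.

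In this paper, we extend the theorem of \citet{CL22} to couplings that do not vanish, and we remove these three assumptions. We give explicit conditions on the coupling and the signals, and prove a converse for each of them. For a class of networks that includes forests and banded graphs, we locate the critical coupling, which is of order $\log p$. Just below it, the joint posterior recovers coefficients that are too weak for any uncoupled choice of the hyperparameters. With Gaussian predictors it also recovers edges that are too weak for any method based on the predictors alone, and it attains the minimax rates for both. The proofs use a two-sided bound on ratios of log-concave integrals in place of Laplace approximations.

Section \ref{sec:model} describes the model. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. All proofs are collected in Section \ref{sec:proofs}.

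\section{Model Specification}\label{sec:model}

We observe independent copies $(X_i,Y_i)\in\bbR^p\times\{0,1\}$, $1\le i\le n$, with
\[
P(Y_i=1\mid X_i,\beta)=\Phi(X_i^T\beta),\qquad {\rm Cov}(X_i)=\Omega^{-1}.
\]
Write $X\in\bbR^{n\times p}$ and $Y\in\bbR^n$ for the data, and $S=n^{-1}X^TX$. We identify the variable indicator $\gamma$ with the set $\{j:\beta_j\ne0\}$, and the adjacency matrix $G$ with the set of pairs $e=\{j,k\}$, $j\neq k$, such that $\omega_e=\omega_{jk}\ne0$. Let $G[\gamma]$ be the set of edges inside $\gamma$, so that $\gamma^TG\gamma=2|G[\gamma]|$.

\subsection{Generalized likelihood for predictors}

For a symmetric matrix $\Omega$ with diagonal $\delta$, let
\begin{equation}\label{lik}
\mathcal L(\Omega)=\exp\Big\{n\,\tr(\Omega)-\frac n2\tr(\Omega^2S)\Big\}.
\end{equation}
The CONCORD generalized likelihood has $\sum_j\log\omega_{jj}$ in place of $\tr(\Omega)$. We treat the diagonal in either of two ways.

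In the \emph{plug-in version}, $\delta$ is fixed at an estimate $\hat\delta$. The two likelihoods are then proportional, and we obtain the conditional posterior studied by \citet{CL22}. In the \emph{integrated version}, $\delta$ has a flat prior on $\bbR^p$ and no preliminary estimate is needed. Here \eqref{lik} is the D-trace likelihood, which was also used by \citet{JKM20} for refitting and by \citet{RSPK26}. Our results cover both versions unless stated otherwise.

\subsection{Spike and slab priors coupled through the graph}

Given $(\gamma,G)$, the nonzero parameters are independent, with $\beta_j\sim N(0,\tau^2)$ for $j\in\gamma$ and $\omega_e\sim N(0,1/\lambda_e)$ for $e\in G$. For $a\in\bbR$, $b\ge0$ and $0<q<1$, the indicators have the MRF prior
\begin{equation}\label{prior}
\pi(\gamma,G)\propto\Big(\frac q{1-q}\Big)^{|G|}\exp\big(-a|\gamma|+b\gamma^TG\gamma\big)\,I\{\deg(G)\le R_1,\ |\gamma|\le R_2\},
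\end{equation}
where $\deg(G)$ is the maximum degree. Put $R=\max(R_1,R_2)$. In either version, $\pi(\gamma,G\mid Y,X)$ denotes the marginal posterior of the indicators.

The hyperparameters enter the theory through
\[
\alpha=a+\tfrac12\log(n\tau^2),\qquad \rho=\log\frac{1-q}q+\tfrac12\log n,\qquad \kappa=2b,
\]
and the penalty
\[
\pen(\gamma,G)=\alpha|\gamma|+\rho|G|-\kappa|G[\gamma]|.
\]
Thus a variable costs $\alpha$ and an edge costs $\rho$, of which $\kappa$ is refunded if both its ends are selected.

\begin{remark}\label{rem:norm}
\citet{CL22} write the MRF factor as a conditional prior given $G$. Their sampler and proofs treat its normalizing constant $Z(G)$ as free of $G$, which amounts to \eqref{prior}. Keeping $Z(G)$ multiplies the posterior odds of $(\gamma,G)$ against the truth $(\gamma_0,G_0)$ by $Z(G_0)/Z(G)\le\min\{Z(G_0),\exp(bR_2^2)\}$. Consistency therefore carries over to that reading whenever this minimum is bounded, as it is under their conditions.
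\end{remark}

\section{Theoretical Properties}\label{sec:theory}

Let $\beta_0$, $\Omega_0=\Sigma_0^{-1}$, $\delta_0$, $\gamma_0$ and $G_0$ be the true values, and $\bbP_0$ the true distribution. These and the hyperparameters may depend on $n$. Put $s=|\gamma_0|$ and $\beta_{\min}=\min_{j\in\gamma_0}|\beta_{0,j}|$. Degrees $d_j$, their maximum $d$, distances and connectedness refer to $G_0$. Fix a constant $M\ge2$, and define the \emph{local size} of $G_0$ by
\[
N=\max_{1\le j\le p}\sum_{l=1}^p(1+d_l)\exp\Big\{-\frac{\dist(j,l)}{2M^2}\Big\},
\]
where $\dist(j,l)=\infty$ between different components. We use the following regularity conditions.

\medskip
\noindent{\bf Condition (A1)} (Conditions on the dimensions) $p\ge n$, $R\to\infty$ and $R\log p=o(n)$.

\noindent{\bf Condition (A2)} (Conditions on the predictors) $\bbE_0\exp(u^TX_i)\le\exp(M\|u\|_2^2)$ for all $u\in\bbR^p$, and the eigenvalues of $\Omega_0$ lie in $[1/M,M]$.

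\noindent{\bf Condition (A3)} (Conditions on $\beta_0$) $s\le R_2$, $s^2=o(n)$ and $\|\beta_0\|_2\le M$.

\noindent{\bf Condition (A4)} (Conditions on $\Omega_0$) $d\le R_1$ and $N(d+\log p)=o(n)$. In the plug-in version, $\|\hat\delta-\delta_0\|_{\max}\le M\sqrt{\log p/n}$ with probability tending to $1$.

\noindent{\bf Condition (A5)} (Conditions on the slabs) $1/M\le\tau^2\le p^M$, and $1/M\le\lambda_e\le M$ for every pair $e$.
\medskip

Condition (A2) admits Gaussian predictors, and condition (A3) lets $s$ and $\|\beta_0\|_1$ diverge. In condition (A4), we always have $N\le3|G_0|+1$. For banded graphs of fixed bandwidth and lattices of fixed dimension, $N$ is bounded although $|G_0|$ is of order $p$.

We say that the \emph{Gaussian regime} holds if the predictors are Gaussian, the integrated version is used, and $R^2\log R+N(d+\log p)\log p\le n$. The noise level for edges between selected variables is
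\[
\nu=\log R\ \text{ in the Gaussian regime},\qquad \nu=N\log p\ \text{ otherwise}.
\]
For $A\subset\gamma_0^c$, let $h(A)=\pen(\gamma_0\cup A,G_0)-\pen(\gamma_0,G_0)$ be the cost of adding $A$. Let $\calC(k)$ be the family of nonempty connected subsets of $\gamma_0^c$ with at most $k$ elements. For $B\subset\gamma_0$, let $\partial B$ be the set of edges of $G_0[\gamma_0]$ with at least one end in $B$. Finally, put $\rho_e=\rho-\kappa I(e\subset\gamma_0)$. The last two conditions involve a constant $K$.

\medskip
\noindent{\bf Condition (A6)} (Conditions on the edge penalty) $\rho\ge K\log p$ and $\rho-\kappa\ge K\nu$.

\noindent{\bf Condition (A7)} (Conditions on the coupling and the signals)
\begin{enumerate}
\item[(i)] $\displaystyle\sum_{A\in\calC(R_2)}R^{|A|}\exp\{-h(A)/K\}\le1$.
\item[(ii)] $\displaystyle\frac nK\|\beta_{0,B}\|_2^2+\sum_{e\in\partial B}\min\Big(\kappa,\frac{n\omega_{0,e}^2}K\Big)\ge(\alpha+K\log R)|B|$ for every $B\subset\gamma_0$.
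\item[(iii)] $n\omega_{0,e}^2\ge K\rho_e$ for every $e\in G_0$.
\end{enumerate}

Part (i) prevents the coupling from drawing in clusters of inactive variables. Since $h(A)\ge(\alpha-\kappa d)|A|$, it holds for any graph if $\alpha-\kappa d\ge3K\log p$. Part (ii) replaces the beta-min condition, and lets a set of active variables pay its cost partly with its edges. Part (iii) asks less of edges between active variables than of other edges.

For a model $(\gamma,G)$, write
\[
A=\gamma\setminus\gamma_0,\quad B=\gamma_0\setminus\gamma,\quad F^+=G\setminus G_0,\quad F^-=G_0\setminus G,\quad \calD=A\cup B\cup F^+\cup F^-,
\]
and define the omitted signal and the posterior ratio by
\[
W=n\|\beta_{0,B}\|_2^2+n\sum_{e\in F^-}\omega_{0,e}^2,\qquad \PR(\gamma,G)=\frac{\pi(\gamma,G\mid Y,X)}{\pi(\gamma_0,G_0\mid Y,X)}.
\]
The first theorem bounds this ratio from both sides. It uses one standardized error $\zeta_i$ for each variable and each pair. These are defined in Section \ref{sec:proofs} and do not depend on $a$, $b$ or $q$.

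\begin{theorem}[Posterior ratio bounds]\label{thm:ratio}
Assume conditions (A1)--(A5). There are constants $c,C>0$, depending only on $M$, such that with probability tending to $1$ every model in the support of the prior satisfies
\begin{align*}
\log\PR(\gamma,G)&\le\pen(\gamma_0,G_0)-\pen(\gamma,G)-cW+C\sum_{i\in\calD}(1+\zeta_i^2),\\
\log\PR(\gamma,G)&\ge\pen(\gamma_0,G_0)-\pen(\gamma,G)-CW+c\sum_{j\in A}\zeta_j^2-C\sum_{i\in B\cup F^-}\zeta_i^2-C|\calD|.
\end{align*}
\end{theorem}

The error terms involve only the coordinates on which the model differs from the truth. This is what allows net penalties much smaller than $\log p$, and it leads to the main result.

\begin{theorem}[Joint selection consistency of $\gamma$ and $G$]\label{thm:main}
There is $K_0$, depending only on $M$, such that if conditions (A1)--(A7) hold with a fixed $K\ge K_0$, then
\[
\bbP_0\big\{\pi(\gamma_0,G_0\mid Y,X)\ge1-5/R\big\}\longrightarrow1 .
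\]
In particular, $\pi(\gamma_0,G_0\mid Y,X)\pto1$.
\end{theorem}

\begin{remark}
This contains Theorem 4.4 of \citet{CL22}, up to the values of their constants $C_a$, $C_q$ and $C_{\beta_0}$, which we take sufficiently large. Their conditions imply (A1)--(A5). Their choice $q=p^{-C_q|G_0|}$, which presupposes $G_0\neq\emptyset$, gives (A6) because $N\le4|G_0|$. Their choices of $a$ and $b$ give $h(A)\ge C_a|A|\log p-o(1)$ and hence (A7)(i). Their signal conditions give (A7)(ii) and (iii). Lastly, their prior has a smaller support than \eqref{prior}, which only raises the posterior probability of the truth.
\end{remark}

Each part of condition (A7) has a converse of the same form, given in the corresponding part of the next theorem. Part (iv) shows that a weak coupling cannot lower the beta-min threshold. From now on $K\ge K_0$ is fixed, with $K_0$ large enough for both theorems.

\begin{theorem}[Joint selection inconsistency]\label{thm:conv}
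Assume conditions (A1)--(A5). Then $\pi(\gamma_0,G_0\mid Y,X)\pto0$ in each of the following cases.
\begin{enumerate}
\item[(i)] The predictors are Gaussian and $\sum_{A\in\calC(R_2-s)}R^{-3|A|}\exp\{-Kh(A)\}\ge1$.
\item[(ii)] Condition (A6) holds, and some nonempty $B\subset\gamma_0$ satisfies
\[
Kn\|\beta_{0,B}\|_2^2+\sum_{e\in\partial B}\min(\kappa,Kn\omega_{0,e}^2)\le(\alpha-K\log R)|B|.
\]
\item[(iii)] Condition (A6) holds, and $n\omega_{0,e}^2\le\rho_e/K$ for some $e\in G_0$.
\item[(iv)] The predictors are Gaussian, $1\le s<R_2$ and $bd+\log R+n\beta_{\min}^2=o(\log p)$, with $a$ and $q$ arbitrary.
\end{enumerate}
\end{theorem}

We next make the gain explicit. A graph is \emph{$w$-degenerate} if each of its subgraphs has a vertex of degree at most $w$. In such a graph, $k\ge w$ vertices span at most $wk-w(w+1)/2$ edges. Call $\gamma_0$ \emph{$w$-tight} if $s\ge w$ and there is a $w$-degenerate graph $T\subset G_0$ with
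\[
G_0\setminus T\subset G_0[\gamma_0],\qquad |T[\gamma_0]|=ws-w(w+1)/2 .
\]
For $w=1$, this says that $\gamma_0$ is a connected part of a forest and that any further edges lie inside $\gamma_0$. An interval of at least $w$ vertices in a banded graph of bandwidth $w$ is $w$-tight. All four simulation scenarios of \citet{CL22} are $1$-tight or $2$-tight.

\begin{corollary}[Critical coupling and weak signals]\label{cor:tight}
Assume conditions (A1)--(A5), and let $\gamma_0$ be $w$-tight for a fixed $w\ge1$.
\begin{enumerate}
\item[(i)] If $\alpha\ge4K\log p$ and $w\kappa\le\alpha-4K\log R$, then condition (A7)(i) holds. If instead $w\kappa-\alpha\to\infty$, $s<R_2$ and some inactive variable has $w$ active neighbors, then $\pi(\gamma_0,G_0\mid Y,X)\pto0$.
\item[(ii)] Take $\kappa=4K\log p$, $\alpha=w\kappa+4K\log R$ and $\rho=\kappa+K\nu$, and put $K'=5w^3K^2$. Then $\pi(\gamma_0,G_0\mid Y,X)\pto1$ provided that
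\[
n\beta_{\min}^2\ge K'\Big(\log R+\frac{\log p}s\Big),\qquad
n\omega_{0,e}^2\ge\begin{cases}K'(\nu+\log p),&e\in T,\\ K'\nu,&e\in G_0\setminus T.\end{cases}
\]
\end{enumerate}
\end{corollary}

Part (i) places the critical coupling at $b=\alpha/(2w)+O(\log R)$. To illustrate part (ii), let $G_0$ be a path, let $\gamma_0$ be an interval, and let $s$, $R$ and $\log p$ be of order $n^{1/3}$. The required size of $\beta_{\min}^2$ falls from $\log p/n$, which is of order $n^{-2/3}$, to $\log n/n$. This holds for the plug-in CONCORD posterior with sub-Gaussian predictors.

The next theorem shows that all three rates are optimal in the Gaussian regime. Fix a sufficiently large constant $N_0$. For an integer $1\le s_*\le R$ and positive $t_1,t_2,t_3=O(\log p)$, let $\Theta$ be the set of $(\beta_0,\Omega_0)$ such that:
\begin{itemize}
\item the eigenvalues of $\Omega_0$ lie in $[1/M,M]$, $\|\beta_0\|_2\le M$, $N\le N_0$ and $s_*\le s\le R$;
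\item $\gamma_0$ is $1$-tight with a forest $T$;
\item $n\beta_{\min}^2\ge t_1$, $n\omega_{0,e}^2\ge t_2$ on $G_0\setminus T$, and $n\omega_{0,e}^2\ge t_3$ on $T$.
\end{itemize}

\begin{theorem}[Minimax optimality of joint selection]\label{thm:minimax}
Let the predictors be Gaussian and $R_1=R_2=R$. Assume conditions (A1) and (A5), and $R^2\log R+(\log p)^2=o(n)$. The following hold for some constants $c,C>0$.
\begin{enumerate}
\item[(i)] If $t_1\ge C(\log R+s_*^{-1}\log p)$, $t_2\ge C\log R$ and $t_3\ge C\log p$, then the integrated posterior of Corollary \ref{cor:tight}(ii) with $w=1$ satisfies $\inf_\Theta\bbE_0\pi(\gamma_0,G_0\mid Y,X)\to1$.
\item[(ii)] If $t_1\le c(\log R+s_*^{-1}\log p)$, or $t_2\le c\log R$, or $t_3\le c\log p$, then for large $n$ every estimator of $(\gamma_0,G_0)$ errs with probability at least $1/2$ at some point of $\Theta$.
\item[(iii)] If $t_2\le c\log p$, the same is true of every estimator of $G_0$ based on $X$ alone.
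\end{enumerate}
\end{theorem}

Suppose that $\log R=o(\log p)$ and $s_*\to\infty$ with $s_*<R$, and take equality in the conditions of part (i). Then separate selection fails on $\Theta$ for the variables by Theorem \ref{thm:conv}(iv), and for the graph by Theorem \ref{thm:minimax}(iii). Joint selection recovers both, without knowledge of $s$ or $T$.

Tightness is needed in Corollary \ref{cor:tight} because the MRF prior rewards every edge inside $\gamma$. If only the edges of a spanning forest are rewarded, the gain for the coefficients extends to every connected active set. Let $k_G(\gamma)$ be the number of connected components of $\gamma$ in $G$.

\begin{theorem}[Connected active sets in general networks]\label{thm:forest}
Assume conditions (A1)--(A5), and let $\gamma_0$ be nonempty and connected. Replace $b\gamma^TG\gamma$ in \eqref{prior} by $\kappa\{|\gamma|-k_G(\gamma)\}$, and take $\kappa=4K\log p$, $\alpha=\kappa+4K\log R$ and $\rho=\kappa+K(\nu+\log p)$. If $n\beta_{\min}^2\ge5K^2(\log R+s^{-1}\log p)$ and $n\omega_{0,e}^2\ge5K^2(\nu+\log p)$ for all $e\in G_0$, then $\pi(\gamma_0,G_0\mid Y,X)\pto1$.
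\end{theorem}

\section{Discussion}\label{sec:disc}

We have shown that coupling the two selection problems lowers the signal strength that each of them requires, by an unbounded factor when $\log R=o(\log p)$ and $s\to\infty$. For bounded degrees, the gain for the coefficients requires a coupling of order $\log p$, far above the range covered by earlier theory.

Our conditions and their converses do not match in their constants, and we give no converse for condition (A6). The hyperparameters in Corollary \ref{cor:tight} depend on $M$ and $w$, and also on $N$ outside the Gaussian regime. It would be useful to learn them from the data.

The integrated version avoids $\hat\delta$ by using the D-trace likelihood. It does not settle the question of \citet{CL22} about the CONCORD likelihood with exponential priors on the diagonal. Finally, our results concern the exact posterior, and the mixing time of a Gibbs sampler near the critical coupling remains to be studied.

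\appendix

\section{Proofs}\label{sec:proofs}

\noindent{\bf Notation.}
Positive constants $c$ and $C$, with or without subscripts, depend only on $M$, and $n$ is large. We write whp for ``with probability tending to $1$''. The vectors supported on $J$ form the subspace $\bbR^J$, ${\bf 1}_j$ is the $j$th unit vector, and $U_l$ is the $l$th column of a matrix $U$. We use three standard facts \citep{V12}.
\begin{enumerate}
\item[(F1)] For i.i.d.\ $V_i\in\bbR^k$ with bounded sub-Gaussian norm and $k+t\le n$, the spectral norm of $n^{-1}\sum_iV_iV_i^T-\bbE V_1V_1^T$ is at most $C\sqrt{(k+t)/n}$ with probability at least $1-2\exp(-t)$.
\item[(F2)] For i.i.d.\ centered $\xi_i$ with sub-exponential norm at most $L$, we have $|n^{-1/2}\sum_i\xi_i|\le CL(\sqrt t+t/\sqrt n)$ with probability at least $1-2\exp(-t)$.
\item[(F3)] The unit sphere of $\bbR^k$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^k$. The supremum of a seminorm on the sphere is at most twice its maximum on a $1/2$-net.
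\end{enumerate}
A connected set of $k$ vertices is traced out by a walk of length $2(k-1)$ from any of its vertices. Hence
\begin{equation}\label{count}
\text{at most $R^{2(k-1)}$ connected sets of size $k$ contain a given vertex.}
\end{equation}

\noindent{\bf Score function and Hessian matrix.}
Put $\sigma_i=2Y_i-1$ and $\varphi=-\log\Phi$. The negative log-likelihood and its Hessian are
\[
\ell_n(\beta)=\sum_{i=1}^n\varphi(\sigma_iX_i^T\beta),\qquad H_n(\beta)=\sum_{i=1}^n\varphi''(\sigma_iX_i^T\beta)X_iX_i^T .
\]
It is well known that $0<\varphi''<1$. The numbers $1-\varphi''(t)$ and $-\varphi'''(t)$ are the second and third central moments of $N(t,1)$ conditioned to be positive. This law is log-concave with variance at most $1$, so $|\varphi'''|\le C$.

Write $Y_i=I(X_i^T\beta_0+\epsilon_i\ge0)$ with independent $\epsilon_i\sim N(0,1)$. Then $\nabla\ell_n(\beta_0)=X^Tr$, where $r_i=\sigma_i\varphi'(\sigma_iX_i^T\beta_0)=-\bbE_0(\epsilon_i\mid X_i,Y_i)$. Jensen's inequality gives
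\begin{equation}\label{subg}
\bbE_0\{\exp(v^Tr)\mid X\}\le\exp(\|v\|_2^2/2),\qquad v\in\bbR^n.
\end{equation}
Let $\calI=n^{-1}\bbE_0H_n(\beta_0)$. Its eigenvalues lie in $[c,M]$. Indeed, for a unit vector $u$ and a large constant $L$, the Cauchy--Schwarz inequality gives
\[
u^T\calI u\ge\min_{|t|\le L}\varphi''(t)\,\big\{M^{-1}-C\,\bbP_0(|X_1^T\beta_0|>L)^{1/2}\big\}\ge c .
\]

\noindent{\bf Standardized errors.}
For $j\in\gamma_0$, define $u^j\in\bbR^{\gamma_0}$ by $(u^j)^T\calI v=v_j$ for all $v\in\bbR^{\gamma_0}$. For $j\notin\gamma_0$, define $u^j\in{\bf 1}_j+\bbR^{\gamma_0}$ by $(u^j)^T\calI v=0$ for all $v\in\bbR^{\gamma_0}$. Set
\[
\zeta_j=n^{-1/2}r^TXu^j .
\]

For the graph, let
\[
Q(\Omega)=\frac n2\tr(\Omega S\Omega)-n\,\tr(\Omega)+\frac12\sum_{j<k}\lambda_{jk}\omega_{jk}^2 .
\]
Let $J_0$ index the free entries under $G_0$. These are the edges of $G_0$ and, in the integrated version, the diagonal entries, which we index by singletons. Let $\bar\Omega$ minimize $Q$ over these entries. Set
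\[
\zeta_e=\sqrt n(\bar\omega_e-\omega_{0,e})\ \text{ for }e\in G_0,\qquad \zeta_e=n^{-1/2}\,\partial Q(\bar\Omega)/\partial\omega_e\ \text{ for pairs }e\notin G_0.
\]

Let $\calV$ be the space of symmetric matrices supported on $J_0$, and put $\langle U,V\rangle=\tr(U\Sigma_0V)$. For $e\in J_0$, define $U^e\in\calV$ by $\langle U^e,V\rangle=v_e$ for all $V=(v_{jk})\in\calV$. For a pair $e=\{j,k\}\notin G_0$, define $U^e\in{\bf 1}_j{\bf 1}_k^T+{\bf 1}_k{\bf 1}_j^T+\calV$ by $\langle U^e,V\rangle=0$ for all $V\in\calV$. For any coefficient vector $t$,
\begin{equation}\label{infl}
\Big\|\sum_jt_ju^j\Big\|_2\le C\|t\|_2,\qquad \Big\|\sum_et_eU^e\Big\|_F\le C\|t\|_2 .
\end{equation}
To see this, note that $u=\sum_{j\in\gamma_0}t_ju^j$ satisfies $c\|u\|_2^2\le u^T\calI u\le\|t\|_2\|u\|_2$. The sum over $j\notin\gamma_0$ is an $\calI$-orthogonal projection of $\sum_{j\notin\gamma_0}t_j{\bf 1}_j$. The argument for matrices is the same.

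\begin{proof}[Proof of Theorem \ref{thm:ratio}]
We have $\pi(\gamma,G\mid Y,X)\propto\pi(\gamma,G)f_1(\gamma)f_2(G)$, where $f_1$ and $f_2$ are the two marginal likelihoods. We work on the event of Lemma \ref{lem:design}.

The factor $f_2(G)$ is $\prod_{e\in G}(\lambda_e/2\pi)^{1/2}$ times the integral of $\exp(-Q)$ over the free entries under $G$. If a symmetric $U$ is supported on $G\cup G_0$ and the diagonal, its columns have at most $2R+1$ nonzero entries, so $c\|U\|_F^2\le\tr(USU)\le C\|U\|_F^2$. Thus Lemma \ref{lem:ratio} applies to $Q$. Since $Q$ is quadratic, $\bar g_e=\sqrt n\zeta_e$ for $e\in F^+$ and $\bar\theta_e=\omega_{0,e}+\zeta_e/\sqrt n$ for $e\in F^-$. Using $x^2/2-y^2\le(x+y)^2\le2x^2+2y^2$, we obtain
\begin{align}
-C\sum_{e\in F^-}(n\omega_{0,e}^2+\zeta_e^2)-C|F^+\cup F^-|
&\le\log\frac{f_2(G)}{f_2(G_0)}+\frac{|G|-|G_0|}2\log n\nonumber\\
&\le-cn\sum_{e\in F^-}\omega_{0,e}^2+C\sum_{e\in F^+\cup F^-}(1+\zeta_e^2).\label{f2}
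\end{align}

The function $\ell_n$ does not have curvature of order $n$ everywhere, so we first modify it. Define
\begin{equation}\label{Psi}
\Psi(\beta)=\ell_n(\beta)+\frac{\|\beta\|_2^2}{2\tau^2}+n(\|\beta-\beta_0\|_2-1)_+^2,\qquad
\tilde f_1(\gamma)=(2\pi\tau^2)^{-|\gamma|/2}\int_{\bbR^\gamma}\exp(-\Psi).
\end{equation}
The last term of $\Psi$ is convex with a $2n$-Lipschitz gradient, and its Hessian is at least $nI$ where $\|\beta-\beta_0\|_2\ge2$. By Lemma \ref{lem:design}(a) and (d), $\Psi$ is therefore $cn$-strongly convex with a $Cn$-Lipschitz gradient on every $\bbR^{\gamma\cup\gamma_0}$. Lemmas \ref{lem:ratio} and \ref{lem:linear} give, whp and for all $\gamma$,
\begin{align}
c\sum_{j\in A}\zeta_j^2-C\sum_{j\in B}(n\beta_{0,j}^2+\zeta_j^2)-C|A\cup B|
&\le\log\frac{\tilde f_1(\gamma)}{\tilde f_1(\gamma_0)}+\frac{|\gamma|-s}2\log(n\tau^2)\nonumber\\
&\le-c_1n\|\beta_{0,B}\|_2^2+C\sum_{j\in A\cup B}(1+\zeta_j^2).\label{f1}
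\end{align}

It remains to pass from $\tilde f_1$ to $f_1$. By \eqref{subg}, $\|X^Tr\|_{\max}\le C\sqrt{n\log p}$ whp. For $\beta\in\bbR^{\gamma\cup\gamma_0}$ with $\|\beta-\beta_0\|_2=1$, Lemma \ref{lem:design}(d) then gives
\[
\ell_n(\beta)-\ell_n(\beta_0)\ge cn-C\sqrt{nR\log p}\ge2c_2n .
\]
By convexity, the lower bound $2c_2n$ also holds when $\|\beta-\beta_0\|_2\ge1$. Hence $0\le f_1(\gamma)-\tilde f_1(\gamma)\le\exp\{-\ell_n(\beta_0)-2c_2n\}$. On the other hand, the quadratic upper bound on $\Psi$ at $\beta_0$ gives
\[
\tilde f_1(\gamma_0)\ge(Cn\tau^2)^{-s/2}\exp\{-\Psi(\beta_0)\}\ge\exp\{-\ell_n(\beta_0)-o(n)\},
\]
because $R\log(n\tau^2)=o(n)$. Thus $0\le f_1(\gamma)-\tilde f_1(\gamma)\le\exp(-c_2n)\tilde f_1(\gamma_0)$ for all $\gamma$.

We may assume $c_1\le c_2/(2M^2)$. The upper bound that \eqref{f1} gives for $\tilde f_1(\gamma)/\tilde f_1(\gamma_0)$ is then at least $\exp(-c_2n)$. So both bounds on this ratio hold for $f_1(\gamma)/f_1(\gamma_0)$ up to a factor of $2$, which is absorbed into $C$ when $\gamma\ne\gamma_0$. Combining them with \eqref{f2} and the prior ratio completes the proof.
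\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The function $h$ is additive over the connected components of $A$. Therefore condition (A7)(i) implies, for subsets of $\gamma_0^c$ of size at most $R_2$,
\begin{equation}\label{kraft}
h(A)\ge K|A|\log R,\qquad \sum_A\exp\{-h(A)/K\}\le\prod_{A\in\calC(R_2)}\big[1+\exp\{-h(A)/K\}\big]\le\exp(1/R),
\end{equation}
where the sum includes $A=\emptyset$. We may thus apply Lemma \ref{lem:noise} with $x(A)=h(A)/K$.

Split $F^+$ into the set $F_1$ of pairs inside $\gamma$ and the rest, $F_2$. Every edge of $G[\gamma]$ lies in $F_1$ or in $G_0[\gamma_0\cup A]\setminus(\partial B\cup F^-)$. Hence
\[
\pen(\gamma,G)-\pen(\gamma_0,G_0)\ge h(A)+(\rho-\kappa)|F_1|+\rho|F_2|-\sum_{e\in F^-}\rho_e-\alpha|B|+\kappa|\partial B\setminus F^-|.
\]
Put $\Lambda=h(A)+(\rho-\kappa)|F_1|+\rho|F_2|+\sum_{e\in F^-}\rho_e$. We use the last bound of Lemma \ref{lem:noise} for $F_1$ and for $F^-\cap G_0[\gamma_0]$, and its bound on $\max_e\zeta_e^2$ for the other pairs. With (A6) and \eqref{kraft}, this gives
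\[
C\sum_{i\in\calD}(1+\zeta_i^2)\le C_1\Lambda/K+C_1|B|\log R .
\]

Let $K\ge\max(2C_1,C_1+2,3/c,6)$, with $c$ from Theorem \ref{thm:ratio}. Conditions (A7)(iii) and (A7)(ii), in that order, give
\begin{align*}
cW+\kappa|\partial B\setminus F^-|&\ge2\sum_{e\in F^-}\rho_e+\frac nK\|\beta_{0,B}\|_2^2+\sum_{e\in F^-}\frac{n\omega_{0,e}^2}K+\kappa|\partial B\setminus F^-|\\
&\ge2\sum_{e\in F^-}\rho_e+(\alpha+K\log R)|B| .
\end{align*}
Substituting the last three displays into Theorem \ref{thm:ratio} yields $\log\PR(\gamma,G)\le-\Lambda/2-2|B|\log R$. By (A6), it follows that
\begin{equation}\label{final}
\PR(\gamma,G)\le\exp\{-h(A)/K\}\,R^{-2|B|}R^{-3m_1}p^{-3m_2},
\end{equation}
where $m_1$ counts the pairs of $F^+\cup F^-$ inside $\gamma_0\cup A$ and $m_2$ counts the others.

A model is determined by $A$, $B$ and $F^+\cup F^-$, and $\gamma_0\cup A$ contains at most $2R^2$ pairs. Summing \eqref{final} over all models, including the true one, we find that whp
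\[
\frac1{\pi(\gamma_0,G_0\mid Y,X)}\le\exp(1/R)(1+R^{-2})^R(1+R^{-3})^{2R^2}(1+p^{-3})^{p^2}\le\exp(5/R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
In each case, we use the lower bound of Theorem \ref{thm:ratio} to find a model whose posterior ratio diverges. We apply Lemma \ref{lem:noise} with $x(A)=\infty$ for $A\neq\emptyset$.

(i) For $j\notin\gamma_0$, let $A_j$ minimize $h(A)+|A|\sqrt{\log R}$ over the sets in $\calC(R_2-s)$ that contain $j$, and let $h_j$ be the minimum. By \eqref{count},
\[
1\le\sum_{j\notin\gamma_0}\exp(-Kh_j)\sum_{k\ge1}R^{-k}\exp\big(Kk\sqrt{\log R}\big).
\]
The inner sum tends to $0$, so $\sum_j\exp(-Kh_j)\to\infty$. Moreover,
\[
\log\PR(\gamma_0\cup A_j,G_0)\ge c\zeta_j^2-h_j+|A_j|\big(\sqrt{\log R}-C\big).
\]
It suffices to show that whp $c\zeta_j^2\ge h_j$ for some $j$. This is trivial if some $h_j\le0$, so assume that all are positive.

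Given $Y$ and the columns $X_{\gamma_0}$, the vector $(\zeta_j)_{j\notin\gamma_0}$ is Gaussian with covariance $n^{-1}\|r\|_2^2\{(\Omega_0)_{\gamma_0^c,\gamma_0^c}\}^{-1}$. Whp, $|X_i^T\beta_0|\le C$ for half of the indices $i$, and then $\|r\|_2^2\ge cn$. On this event, the vector is conditionally distributed as $c_3g+g'$, where $g$ is standard normal and independent of $g'$. Among intervals of a given length, the centered one has the largest normal probability. Also, $P(g_1^2\ge t)\ge c\exp(-t)$ for $t\ge0$. Therefore
\[
\bbP_0\big(c\zeta_j^2<h_j\text{ for all }j\notin\gamma_0\mid Y,X_{\gamma_0}\big)\le\prod_jP(g_j^2<C_2h_j)\le\exp\Big\{-c\sum_j\exp(-C_2h_j)\Big\},
\]
which tends to $0$ when $K\ge C_2$.

(ii) Let $F=\{e\in\partial B:Kn\omega_{0,e}^2<\kappa\}$. For large $K$,
\begin{align*}
\log\PR(\gamma_0\setminus B,G_0\setminus F)&\ge(\alpha-C\log R)|B|+(\rho-\kappa-C\nu)|F|\\
&\qquad-\kappa|\partial B\setminus F|-Cn\sum_{e\in F}\omega_{0,e}^2-Cn\|\beta_{0,B}\|_2^2\\
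&\ge(K-C)|B|\log R\longrightarrow\infty .
\end{align*}

(iii) By (A6) and Lemma \ref{lem:noise}, $1+\zeta_e^2\le C\rho_e/K$. Hence $\log\PR(\gamma_0,G_0\setminus\{e\})\ge(1-C/K)\rho_e\to\infty$.

(iv) By passing to subsequences, we may treat two cases separately. If $\alpha\le(\log p)/(2K)$, the singletons contribute at least $(p-s)R^{-3}p^{-1/2}\ge1$ to the sum in (i). Otherwise, deleting the weakest active variable gives $\log\PR\ge\alpha-\kappa d-Cn\beta_{\min}^2-C\log R\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tight}]
(i) Let $A\in\calC(R_2)$ have size $k$. All edges meeting $A$ belong to $T$. By tightness, $|T[\gamma_0\cup A]|-|T[\gamma_0]|\le wk$. If $A$ has no neighbor in $\gamma_0$, this difference is $|T[A]|\le w(k-1)$. Thus
\begin{equation}\label{hlow}
h(A)\ge\begin{cases}4Kk\log R,&\text{if $A$ has a neighbor in $\gamma_0$},\\ 4K(k-1)\log R+4K\log p,&\text{otherwise.}\end{cases}
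\end{equation}
The set $\gamma_0$ has at most $R^2$ neighbors. By \eqref{count}, there are at most $R^{2k}$ sets of the first kind and $pR^{2(k-1)}$ of the second. So the sum in (A7)(i) is at most $2\sum_{k\ge1}R^{-k}\le1$.

If an inactive $j$ has $w$ active neighbors, Theorem \ref{thm:ratio} gives $\log\PR(\gamma_0\cup\{j\},G_0)\ge w\kappa-\alpha-C$, which proves the second claim.

(ii) Conditions (A6) and (A7)(iii) are immediate, and (A7)(i) follows from part (i). Let $B\subset\gamma_0$. If $s-|B|\ge w$, then $|T\cap\partial B|=|T[\gamma_0]|-|T[\gamma_0\setminus B]|\ge w|B|$. Otherwise, $|T\cap\partial B|\ge w|B|-w^2$ and $|B|\ge s-w+1\ge s/w$. In both cases,
\[
|T\cap\partial B|\ge(w-w^3/s)|B|.
\]
Each edge of $T\cap\partial B$ contributes $\kappa$ to the left side of (A7)(ii). That side is therefore at least
\[
|B|\big\{5w^3K(\log R+s^{-1}\log p)+w\kappa-4w^3Ks^{-1}\log p\big\}\ge(\alpha+K\log R)|B|,
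\]
and Theorem \ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
On $\Theta$ we have $d\le N\le N_0$. So every sequence in $\Theta$ satisfies (A1)--(A5) and lies in the Gaussian regime. Corollary \ref{cor:tight}(ii) applies to every such sequence with the same hyperparameters, which gives (i).

For (ii) and (iii), we use Fano's inequality: if $m$ distributions have pairwise Kullback--Leibler divergences at most $\Delta$, no rule identifies them with average probability above $(\Delta+\log2)/\log m$.

Take a path on $\lfloor p/2\rfloor$ vertices and attach one leaf to each of them. A \emph{chord} is a pair of path vertices at distance two. We use matrices $\Omega_0$ with unit diagonal, entries $\sqrt{t_3/n}$ on this tree, and an entry $\sqrt{t_2/n}$ on at most one chord. The active coefficients equal $\sqrt{t_1/n}$. Then $N\le N_0$, $\|\Omega_0-I\|=o(1)$ and $\|\beta_0\|_2=o(1)$.

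Each $Y_i$ is a function of a latent $N(X_i^T\beta,1)$ variable. Hence the divergence between two such laws of the data is at most $Cn(\|\beta-\beta'\|_2^2+\|\Omega-\Omega'\|_F^2)$, and the first term is absent for the laws of $X$ alone. Consider the following families in $\Theta$.
\begin{enumerate}
\item The set $\gamma_0$ consists of the first $R-1$ path vertices and one of their leaves. Here $m=R-1$ and $\Delta\le Ct_1$.
\item The set $\gamma_0$ ranges over disjoint path segments of $s_*$ vertices. Since $R=o(\sqrt p)$, we have $m\ge\sqrt p$, and $\Delta\le Cs_*t_1$.
\item The set $\gamma_0$ consists of the first $R$ path vertices, and one chord inside it is added. Here $m=R-2$ and $\Delta\le Ct_2$.
\item With the same $\gamma_0$ and no chord, one leaf edge is deleted. Here $m=\lfloor p/2\rfloor$ and $\Delta\le Ct_3$.
\end{enumerate}
If $t_1\le c(\log R+s_*^{-1}\log p)$, then $t_1\le2c\log R$ or $s_*t_1\le2c\log p$. So for small $c$, these four families prove (ii).

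For (iii), let the chord range over the whole path, with $\gamma_0$ a segment of $R$ vertices containing it. The laws of $X$ then have $m=\lfloor p/2\rfloor-2$ and $\Delta\le Ct_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:forest}]
The bounds on $f_1$ and $f_2$ do not involve the prior on the indicators. So Theorem \ref{thm:ratio} holds with
\[
\pen(\gamma,G)=4K|\gamma|\log R+\kappa k_G(\gamma)+\rho|G|.
\]
Let $k^*(A)$ count the components of $A$ with no neighbor in $\gamma_0$, and redefine $h(A)=4K|A|\log R+\kappa k^*(A)$. This function is additive over components and satisfies \eqref{hlow}, so it satisfies \eqref{kraft}. Each added edge lowers the number of components by at most one, so
\[
k_G(\gamma)\ge k^*(A)+I(B\ne\gamma_0)-|F^+|\ge k^*(A)+1-|B|/s-|F^+|.
\]
It follows that
\[
\pen(\gamma,G)-\pen(\gamma_0,G_0)\ge h(A)+K(\nu+\log p)(|F^+|-5|F^-|)-4K|B|(\log R+s^{-1}\log p).
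\]
Since $c\ge3/K$, the signal conditions give $cW\ge15K\{|B|(\log R+s^{-1}\log p)+|F^-|(\nu+\log p)\}$. By Lemma \ref{lem:noise}, the error term in Theorem \ref{thm:ratio} is at most $C\{h(A)/K+|B|\log R+|F^+\cup F^-|(\nu+\log p)\}$. Thus \eqref{final} holds for large $K$, and we sum it as in the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $J$ and $A$ be disjoint finite sets and $B\subset J$. Let $\Psi:\bbR^{J\cup A}\to\bbR$ be $\mu n$-strongly convex with an $Ln$-Lipschitz gradient, and put $Z_{J'}=\int_{\bbR^{J'}}\exp(-\Psi)$. Let $\bar\theta$ and $\bar g$ be the means of $\theta$ and $\nabla\Psi(\theta)$ under the density $\exp(-\Psi)/Z_J$ on $\bbR^J$. Then, for a constant $C'$ depending only on $\mu$ and $L$,
\begin{align*}
\frac{\|\bar g_A\|_2^2}{2Ln}-\frac{Ln}2\|\bar\theta_B\|_2^2-C'|A\cup B|
&\le\log\frac{Z_{(J\setminus B)\cup A}}{Z_J}+\frac{|A|-|B|}2\log n\\
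&\le\frac{\|\bar g_A\|_2^2}{2\mu n}-\frac{\mu n}2\|\bar\theta_B\|_2^2+C'|A\cup B| .
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
For $u\in\bbR^A$ and $v\in\bbR^B$, let $\psi(u,v)=-\log\int_{\bbR^{J\setminus B}}\exp\{-\Psi(u,v,y)\}\,dy$. Marginals of log-concave functions are log-concave \citep{P73}, so $\psi-\mu n\|\cdot\|_2^2/2$ is convex. By H\"older's inequality, $Ln\|\cdot\|_2^2/2-\psi$ is also convex. Hence
\begin{equation}\label{breg}
\psi(u,0)-\psi(0,v)-u^T\nabla_u\psi(0,v)+v^T\nabla_v\psi(0,v)
\end{equation}
lies between $\mu n/2$ and $Ln/2$ times $\|u\|_2^2+\|v\|_2^2$.

Let $v$ have the density $\exp\{-\psi(0,v)\}/Z_J$, whose mean is $\bar\theta_B$, and let $v^*$ be its mode. Differentiation under the integral gives $E\nabla_u\psi(0,v)=\bar g_A$. Integration by parts gives $E(v-v')^T\nabla_v\psi(0,v)=|B|$ for every fixed $v'$. Taking $v'=v^*$ and using convexity and strong convexity, we get
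\[
0\le E\psi(0,v)-\psi(0,v^*)\le|B|,\qquad 0\le E\|v\|_2^2-\|\bar\theta_B\|_2^2\le E\|v-v^*\|_2^2\le\frac{|B|}{\mu n}.
\]
The density at $v^*$ lies between $(\mu n/2\pi)^{|B|/2}$ and $(Ln/2\pi)^{|B|/2}$. So $E\psi(0,v)=-\log Z_J-(|B|/2)\log n+O(|B|)$.

Averaging \eqref{breg} over $v$ now shows that
\[
\psi(u,0)+\log Z_J+\frac{|B|}2\log n-u^T\bar g_A
\]
lies, up to $O(|B|)$, between $\mu n/2$ and $Ln/2$ times $\|u\|_2^2+\|\bar\theta_B\|_2^2$. Since $Z_{(J\setminus B)\cup A}=\int\exp\{-\psi(u,0)\}\,du$, Gaussian integration gives both bounds.
\end{proof}

\begin{lemma}\label{lem:design}
Under conditions (A1)--(A4), the following hold whp.
\begin{enumerate}
\item[(a)] $c\|u\|_2^2\le u^TSu\le C\|u\|_2^2$ for all $u$ with at most $2R+1$ nonzero entries.
\item[(b)] $\|(S-\Sigma_0)_{J,J}\|\le C\sqrt{(d+\log p)/n}$ for every $J$ consisting of a vertex, its neighbors and one further vertex. Also, $\|(H_n(\beta_0)-n\calI)_{J,J}\|\le C\sqrt{n(s+\log p)}$ for every $J=\gamma_0\cup\{j\}$.
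\item[(c)] $\|Xv\|_4^4\le Cn\|v\|_2^4$ for all $v\in\bbR^{\gamma_0}$.
\item[(d)] $u^TH_n(\beta)u\ge cn\|u\|_2^2$ whenever $u$ and $\beta$ have at most $2R$ nonzero entries and $\|\beta\|_2\le M+2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:design}]
Parts (a) and (b) follow from (F1) and a union bound, with $t=(2R+2)\log p$ and $t=3\log p$, respectively. For the Hessian, we apply (F1) to $\varphi''(\sigma_iX_i^T\beta_0)^{1/2}X_i$.

For (c), fix a unit vector $v$ and let $g\sim N_n(0,I)$. Sub-Gaussianity gives $\bbE_0(X_i^Tv)^{4m}\le C^mEg_1^{4m}$ for all integers $m\ge0$. Expanding the power and then using Gaussian concentration, we get
\[
\bbE_0\|Xv\|_4^{4k}\le C^kE\|g\|_4^{4k}\le\{C(n^{1/4}+\sqrt k)\}^{4k}.
\]
With $k=\lceil\sqrt n\rceil$, Markov's inequality gives $\bbP_0(\|Xv\|_4>Cn^{1/4})\le\exp(-\sqrt n)$. Since $s=o(\sqrt n)$, (F3) proves (c).

For (d), the bounds on the second and fourth moments imply $\bbE_0|X_i^Tu|\ge c$ for unit $u$. Hence $\|Xu\|_1\ge cn/2$ with probability at least $1-\exp(-c_4n)$. By (a), $\|Xu\|_1\le Cn\|u\|_2$ for all $2R$-sparse $u$. Nets of small constant radius on all supports contain $\exp\{O(R\log p)\}$ points in total. So whp, $\|Xu\|_1\ge c_5n$ for all $2R$-sparse unit vectors $u$.

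By (a), at most $Cn/L^2$ indices have $|X_i^T\beta|>L$. They contribute at most $Cn/L\le c_5n/2$ to $\|Xu\|_1$ if $L$ is a large constant. By the Cauchy--Schwarz inequality, the remaining indices satisfy $\sum(X_i^Tu)^2\ge c_5^2n/4$. On these indices, $\varphi''(\sigma_iX_i^T\beta)\ge c$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $\bar\beta$ and $\bar g$ be the means of $\beta$ and $\nabla\Psi(\beta)$ under the density proportional to $\exp(-\Psi)$ on $\bbR^{\gamma_0}$, with $\Psi$ as in \eqref{Psi}. Under conditions (A1)--(A5),
\[
\max_{j\in\gamma_0}\big|\sqrt n(\bar\beta_j-\beta_{0,j})+\zeta_j\big|+\max_{j\notin\gamma_0}\big|n^{-1/2}\bar g_j-\zeta_j\big|\pto0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
Let $E$ denote expectation under this density, and put $v=\beta-\beta_0$. Integration by parts gives $\bar g_{\gamma_0}=0$ and $Ev^T\nabla\Psi(\beta)=s$. By strong convexity,
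\[
cnE\|v\|_2^2\le s+\|\nabla_{\gamma_0}\Psi(\beta_0)\|_2(E\|v\|_2^2)^{1/2}.
\]
By \eqref{subg}, $\bbE_0\|\nabla_{\gamma_0}\Psi(\beta_0)\|_2^2\le Cns$. Hence $E\|v\|_2^2=O_P(s/n)$.

The vector $u^j$ is supported on $\gamma_0\cup\{j\}$, and $\|u^j\|_2\le C$ by \eqref{infl}. We expand $\nabla\ell_n$ at $\beta_0$ using $|\varphi'''|\le C$. The gradients of the other two terms of $\Psi$ have norm at most $C(1+n\|v\|_2^2)$. By Lemma \ref{lem:design}(a)--(c),
\begin{align*}
\big|(u^j)^T\{\nabla\Psi(\beta)-X^Tr-n\calI v\}\big|
&\le C\big\{\sqrt{n(s+\log p)}\,\|v\|_2+\|Xu^j\|_2\|Xv\|_4^2+1+n\|v\|_2^2\big\}\\
&\le C\big\{\sqrt{n(s+\log p)}\,\|v\|_2+1+n\|v\|_2^2\big\}.
\end{align*}
Taking expectations, we obtain, uniformly in $j$,
\[
\big|(u^j)^T\bar g-\sqrt n\zeta_j-n(u^j)^T\calI(\bar\beta-\beta_0)\big|=O_P\big\{1+\sqrt{s(s+\log p)}\big\}=o_P(\sqrt n).
\]
For $j\in\gamma_0$, the first term on the left is $0$ and the third is $n(\bar\beta_j-\beta_{0,j})$. For $j\notin\gamma_0$, the first is $\bar g_j$ and the third is $0$.
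\end{proof}

The next lemma adapts the conjugation argument of \citet{CT73}. See \citet{DMS84} for the analogous decay of inverses of band matrices.

\begin{lemma}\label{lem:decay}
Under condition (A2), every $U^e$ satisfies $\sum_l\sqrt{1+d_l}\,\|U^e_l\|_2\le C\sqrt N$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:decay}]
Write $U=U^e$ and $\vartheta=1/(2M^2)$. For a positive integer $m$, let $y_l=\min\{\dist(l,e),m\}$, where $\dist(l,e)$ is the distance from $l$ to the nearest element of $e$. Put $\Gamma={\rm diag}\{\exp(\vartheta y_l/4)\}$, $\tilde U=\Gamma U\Gamma$ and $P=\Gamma^{-1}\Omega_0\Gamma$. The matrix $\Gamma^2U\Gamma^2-U$ lies in $\calV$ and its entry at $e$ is zero. By the definition of $U^e$ and \eqref{infl},
\[
\tr(\tilde UP^{-1}\tilde U)=\langle U,\Gamma^2U\Gamma^2\rangle=\langle U,U\rangle\le C .
\]

The matrix $\Omega_0$ is block tridiagonal with respect to the level sets of $y$, and each of its two off-diagonal bands has norm at most $M$. Hence $\|P-\Omega_0\|\le2M\sinh(\vartheta/4)\le1/(2M)$. It follows that $x^TPx\ge\|x\|_2^2/(2M)$ and $\|P\|\le2M$, and so $x^TP^{-1}x\ge\|x\|_2^2/(8M^3)$ for all $x$. Thus $\|\tilde U\|_F^2\le C$.

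Since $|y_l-y_k|\le1$ whenever $u_{lk}\ne0$, this gives $\sum_l\exp(\vartheta y_l)\|U_l\|_2^2\le C$. As $m\to\infty$, the sum $\sum_l(1+d_l)\exp(-\vartheta y_l)$ converges to a limit of at most $2N$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The last lemma uses a weighted union bound, as is customary in model selection \citep{BBM99}.

\begin{lemma}\label{lem:noise}
Assume conditions (A1)--(A5). For $A\subset\gamma_0^c$ with $|A|\le R_2$, let $x(A)\in[0,\infty]$ be deterministic, with $x(\emptyset)=0$ and $\sum_{A\ne\emptyset}\exp\{-x(A)\}\to0$. Then whp, for all such $A$ and all sets $F$ of pairs inside $\gamma_0\cup A$,
\begin{align*}
\max_{j\in\gamma_0}\zeta_j^2&\le C\log R,&\sum_{j\in A}\zeta_j^2&\le C\{|A|+x(A)\},\\
\max_e\zeta_e^2&\le C(\nu+\log p),&\sum_{e\in F}\zeta_e^2&\le C\{|F|\nu+x(A)\}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
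Condition on an $X$ satisfying Lemma \ref{lem:design}(a), and let $J$ be a set of at most $R$ variables. By \eqref{subg} and \eqref{infl}, $\sum_{j\in J}t_j\zeta_j$ has sub-Gaussian norm at most $C$ for every unit vector $t$. By (F3), the event $\sum_{j\in J}\zeta_j^2>C(|J|+y)$ has probability at most $\exp(-y)$. Union bounds with $y=2\log R$ and $y=x(A)$ give the first line.

For the second line, define
\[
z_e=\sqrt n\,\tr\{U^e(S\Omega_0-I)\}=n^{-1/2}\sum_{i=1}^n\{X_i^T\Omega_0U^eX_i-\tr(U^e)\}.
\]
The summands are centered, and $X_i^T\Omega_0U^eX_i=\sum_l(X_i^T\Omega_{0,l})(X_i^TU^e_l)$. By Lemma \ref{lem:decay}, their sub-exponential norm is at most $C\sqrt N$. Hence (F2) gives $\max_e|z_e|\le C\sqrt{N\log p}$ whp.

For Gaussian predictors, $X_i^T\Omega_0UX_i-\tr(U)$ is a centered Gaussian quadratic form with sub-exponential norm at most $C\|U\|_F$. In that case \eqref{infl}, (F2) and (F3) give, for every fixed index set $F$ and $y\ge0$ with $|F|+y\le10n$,
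\begin{equation}\label{chaos}
\bbP_0\Big\{\sum_{e\in F}z_e^2>C(|F|+y)\Big\}\le\exp(-y).
\end{equation}
In particular, $\max_e|z_e|\le C\sqrt{\log p}$ whp for Gaussian predictors.

We now compare $\zeta_e$ with $z_e$. Write $\bar\Omega=\Omega_0+D+V$ with $V\in\calV$, where $D={\rm diag}(\hat\delta-\delta_0)$ in the plug-in version and $D=0$ otherwise. The derivative of $Q/n$ at $\bar\Omega$ in the direction $U^e$ is $n^{-1/2}z_e+\langle U^e,V\rangle+\eta_e$, where
\[
\eta_e=\tr\{U^e(S-\Sigma_0)V\}+\tr(U^eSD)+n^{-1}\sum_{j<k}\lambda_{jk}u^e_{jk}\bar\omega_{jk}.
\]
This derivative equals $0$ for $e\in J_0$ and $n^{-1/2}\zeta_e$ for the other pairs. Therefore
\begin{equation}\label{zeta}
|\zeta_e|\le|z_e|+\sqrt n|\eta_e|,\qquad \sqrt n\|V\|_{\max}\le\max_e|z_e|+\sqrt n\max_e|\eta_e|.
\end{equation}

Put $\varepsilon_n=\sqrt{(d+\log p)/n}$. We bound the three terms of $\eta_e$ column by column, using Lemma \ref{lem:design}(a) and (b), Lemma \ref{lem:decay} and $\|V_l\|_2\le\sqrt{1+d_l}\,\|V\|_{\max}$. This gives
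\[
|\eta_e|\le C\sum_l\|U_l^e\|_2\big(\varepsilon_n\|V_l\|_2+\|D\|_{\max}+n^{-1}\big)\le C\sqrt N\big(\varepsilon_n\|V\|_{\max}+\|D\|_{\max}+n^{-1}\big).
\]
By (A4), $\sqrt N\varepsilon_n=o(1)$. Substituting \eqref{zeta} and rearranging, we obtain
\[
\sqrt n\max_e|\eta_e|\le C\sqrt N\big(\varepsilon_n\max_e|z_e|+\sqrt n\|D\|_{\max}\big)+1 .
\]
The right side is at most $C\sqrt{N\log p}$. So $\max_e\zeta_e^2\le CN\log p$, which proves the second line outside the Gaussian regime.

In the Gaussian regime, $D=0$ and $N\varepsilon_n^2\log p\le1$, so $|\zeta_e|\le|z_e|+C$ for all pairs $e$. This proves the bound on the maximum. For the sum, apply \eqref{chaos} to each $A$ and each nonempty $F$ with
\[
y=3|F|\log R+\min\{x(A),2|A|\log p\}.
\]
Here $|F|+y\le10n$, because $|F|\le2R^2$, $R^2\log R\le n$ and $R\log p=o(n)$. The total failure probability is at most
\[
\Big[\sum_A\exp\{-x(A)\}+(1+p^{-2})^p\Big]\sum_{k\ge1}(2R^2)^kR^{-3k}\longrightarrow0 .\qedhere
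\]
\end{proof}

\end{document}
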